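\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Op}{\Omega_p^\e}
\newcommand{\md}{\,\mathrm d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bn}{\mathbf n}
\newcommand{\br}{\mathbf r}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bvt}{\boldsymbol\vartheta}
\newcommand{\m}{\mathbf m}
\newcommand{\J}{\mathbf J}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
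\newcommand{\Ec}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A capacity lower bound in the homogenization of a
Navier--Stokes--Cahn--Hilliard control problem with free-slip obstacles of
arbitrary Lipschitz shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2cm}

\begin{abstract}
We consider a tracking problem for a Navier--Stokes--Cahn--Hilliard system in a
bounded three-dimensional $C^{2,1}$ domain from which a set $K_\e$ of free-slip
obstacles has been removed. For periodic copies of one fixed shape of size
$\e^\alpha$, $\alpha>3$, and vanishing Reynolds number, Chakrabortty, Dutta and
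Mahato showed that the obstacles disappear from the limit problem. We determine
how far the geometric hypothesis can be relaxed. The obstacles are Lipschitz
sets, with no uniform bound on their Lipschitz character, surface area or Korn
constant. If they are arranged periodically, or stay in a fixed compact subset
of the domain, then, for zero initial data and one of finitely many fixed
targets, neglecting them changes the optimal value by at least a fixed multiple
of the Newtonian capacity of $K_\e$. This holds at every Reynolds number.
Conversely, if the capacity and the Reynolds number tend to zero, then for any
arrangement the optimal values converge, and optimal controls converge strongly
along subsequences. For the two arrangements above and vanishing Reynolds
number, vanishing capacity is therefore necessary and sufficient. The lower
bound rests on a local inequality of Korn type, valid for every compact set,
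which bounds its capacity by the symmetric gradient outside the set and
lower-order terms.
\end{abstract}

\section{Introduction}\label{Sec1}

This paper asks which free-slip obstacles can be neglected in an optimal control
problem (OCP) for a two-phase flow. Chakrabortty, Dutta and Mahato \cite{CDM}
proved that, at vanishing Reynolds number, an $\e$-periodic array of copies of
one Lipschitz body of size $\e^\alpha$ is negligible when $\alpha>3$. One could
hope to do much better by letting the shape depend on $\e$. A flat free-slip
plate offers no resistance to a flow parallel to it, and the fluid in a
spherical free-slip cavity rotates without dissipation. It is conceivable that a
fine assembly of plates, channels and cavities lets every flow pass, although
the same assembly would resist strongly under the no-slip condition. We prove a
lower bound which excludes this, and a convergence theorem which shows that the
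resulting threshold is exact.

\smallskip
\textbf{The state system.}
Let $\Omega\subset\R^3$ be a bounded domain of class $C^{2,1}$, let
$K_\e\subset\Omega$ be a compact Lipschitz set with connected complement, and
put $\Op=\Omega\setminus K_\e$ and $S=(0,T)$. In $S\times\Op$ we consider the
Navier--Stokes--Cahn--Hilliard (NSCH) system of \cite{CDM},
\begin{equation}\label{State}
\left\{\begin{aligned}
&\partial_t\bu^\e+\Rey_\e(\bu^\e\cdot\nabla)\bu^\e-\dv(2\nu D\bu^\e)
+\nabla p^\e+\lambda\phi^\e\nabla\mu^\e=\bth^\e,\qquad \dv\bu^\e=0,\\
&\partial_t\phi^\e+\bu^\e\cdot\nabla\phi^\e-\Delta\mu^\e+G(\phi^\e)=0,
\qquad \mu^\e=-\Delta\phi^\e+F'(\phi^\e).
\end{aligned}\right.
\end{equation}
The velocity vanishes on $\partial\Omega$. On $\partial K_\e$ only its normal
component and the tangential stress vanish. The normal derivatives of $\phi^\e$
and $\mu^\e$ are zero on the whole boundary.

\smallskip
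\textbf{The control problem.}
For $\beta>0$ and targets $\bu_d,\phi_d$, let $\m_\e$ be the infimum of
\begin{equation}\label{Cost}
\J^\e=\frac12\|\bu^\e-\bu_d\|^2_{L^2(S\times\Op)}
+\frac12\|\phi^\e-\phi_d\|^2_{L^2(S;H^1(\Op))}
+\frac\beta2\|\bth^\e\|^2_{L^2(S\times\Op)}
\end{equation}
over all controls $\bth^\e$ and all corresponding weak solutions. Let $\m$ be
the value of the same problem without obstacles and without the convective term.
Its state system is the Stokes--Cahn--Hilliard (SCH) system on $\Omega$.

\smallskip
\textbf{Main results.}
Suppose that the obstacles form an $\e$-periodic array with $\e$ small, or lie
in a fixed compact subset of $\Omega$. Theorem~\ref{ThLower} provides finitely
many targets, independent of the obstacles, such that the corresponding values
with zero initial data satisfy
\begin{equation}\label{IntroLower}
\max_{0\le j\le N}|\m_\e^j-\m^j|\ \ge\ c\,\capa(K_\e).
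\end{equation}
Here $\capa$ is the Newtonian capacity, and $c>0$ depends neither on the shape
of the obstacles nor on $\Rey_\e$. In the other direction, Theorem~\ref{ThConv}
shows that $\capa(K_\e)\to0$ and $\Rey_\e\to0$ imply $\m_\e\to\m$ and, along
subsequences, the strong convergence of optimal controls. If each cell carries a
copy of $\e\Oc_\e$ and $\Rey_\e\to0$, we conclude that the optimal values
converge for all data if and only if
\[
\e^{-2}\capa(\Oc_\e)\longrightarrow0
\]
(Corollary~\ref{CorCrit}). This admits obstacles whose diameter is comparable to
the period, and it excludes every obstacle of volume at least $\e^9$.

Two difficulties stand in the way of \eqref{IntroLower}. First, the dissipation
controls only the symmetric gradient, and only in the fluid. A field that is not
small on $\partial K_\e$ can be turned into a competitor for the capacity by
truncation, but truncation requires the full gradient, and Korn's constant on
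$\Op$ may be arbitrarily large. Theorem~\ref{ThKorn} shows that the capacity is
controlled nevertheless. Its proof follows approximate rigid motions along
randomly chosen segments, through infinitely many scales, until a point of
$\partial K_\e$ is reached. Second, the states are weak solutions of a
three-dimensional Navier--Stokes system, so we cannot linearize around them. We
choose the targets so that the first variation of the cost is a weighted time
integral of the energy inequality. The convective term then never appears.

\smallskip
For the Laplacian with Dirichlet conditions, the role of capacity for holes of
arbitrary shape is classical \cite{RauchTaylor,DalMasoMosco}, and a lower bound
for the no-slip Stokes drag in terms of capacity is given in \cite{Bresch}. In
both cases the solution extends across the obstacle at no cost. For the Stokes
and Navier--Stokes equations with periodic copies of a fixed body, Allaire found
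the critical size $\e^3$ under the no-slip condition \cite{AllaireHoles} and
under slip conditions \cite{AllaireSlip}. For the NSCH system with no-slip holes
of fixed shape, the subcritical and critical sizes are treated in
\cite{LuPanWang} and \cite{PanWang}. Slip obstacles of free shape appear in the
drag minimization problem of \cite{BCGN}, where their surface area is
controlled. The closest work to ours is \cite{CDM}. We take from it the model,
the formulation over control--state pairs, which goes back to
\cite{ButtazzoDalMaso}, and the well-posedness of the SCH system. Its extension
and restriction operators depend on the fixed shape and are not available here.

Korn-type inequalities for fields with a small jump set hold outside an
exceptional set \cite{CCF,Friedrich}. They do not suffice for
Theorem~\ref{ThKorn}, because the exceptional set may cover the obstacle, which
is where our information lies. We use the simplex argument of Chambolle, Conti
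and Francfort \cite{CCF} at each single scale. The descent through the scales is
related to the construction of accessible boundary points in \cite{KNN,Azzam};
here the path must also be allowed to cross sparse parts of the obstacle.
Integration of the symmetric gradient along rays, used in Lemma~\ref{LemSob}, is
the method of Cianchi and Maz'ya \cite{CianchiMazya}. Viewing solenoidal fields
as superpositions of curves, as in Lemma~\ref{LemTest}, is familiar from
\cite{Smirnov}.

\smallskip
Sections~\ref{Sec2} and~\ref{Sec3} fix the notation and the setting, and
Section~\ref{Sec4} states the results. Section~\ref{Sec5} collects estimates
that do not depend on the shape of the obstacles. The Korn-type inequality is
proved in Section~\ref{Sec6}, the limit of the state system is identified in
Section~\ref{Sec7}, and Section~\ref{Sec8} treats the OCPs.

\section{Notation and function spaces}\label{Sec2}

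We write $\Omega_T=S\times\Omega$ and
$D\bv=\frac12(\nabla\bv+\nabla\bv^\top)$. A bar denotes extension by zero from
$\Op$; thus $\ov{D\bv}$ is the zero extension of $D\bv$. The symbols $\|\cdot\|$
and $(\cdot,\cdot)$ refer to $L^2$ in the space variable. The velocity spaces
are
\begin{gather*}
V=\{\bv\in H^1_0(\Omega)^3:\dv\bv=0\},\\
V_\e=\{\bv\in H^1(\Op)^3:\dv\bv=0,\ \bv=0\text{ on }\partial\Omega,\
\bv\cdot\bn=0\text{ on }\partial K_\e\},
\end{gather*}
and $H^\sigma$, $H^\sigma_\e$ are their closures in $L^2$. For $\bv\in V_\e$,
the field $\ov\bv$ is orthogonal to $\nabla H^1(\Omega)$.

Balls are closed, and $tB$ is the ball with the center of $B$ and $t$ times its
radius. For a compact set $E\subset\R^3$ and $1<p<3$, put
\[
\capa_p(E)=\inf\Bigl\{\int_{\R^3}|\nabla h|^p:\ h\in C_c^\infty(\R^3),\
h\ge1\text{ on }E\Bigr\},\qquad \capa=\capa_2 .
\]
The \emph{shadow} $\sigma(E)$ is the supremum of the areas of the orthogonal
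projections of $E$ onto planes. Both set functions are monotone, subadditive and
translation invariant. We use the Riesz potential
\[
Ig(x)=\int_{\R^3}\frac{g(y)}{|x-y|^2}\md y
=\int_{\mathbb S^2}\int_0^\infty g(x+t\xi)\md t\md\xi
\]
and the following standard facts \cite{AdamsHedberg}: for $1<p<3$ and $g\ge0$,
\begin{equation}\label{Riesz}
\|Ig\|_{L^{3p/(3-p)}}+\|\nabla Ig\|_{L^p}\le C\|g\|_{L^p},\qquad
\capa_p(E)\le C\|g\|^p_{L^p}\quad\text{if }Ig\ge1\text{ on }E .
\end{equation}
Constants $c,C>0$ never depend on the obstacles or on $\Rey_\e$.

\section{Problem setting}\label{Sec3}

\subsection{Domain description}
Throughout, $\Omega$ is a bounded domain with $\partial\Omega\in C^{2,1}$. An
\emph{obstacle set} is a compact set $K_\e\subset\Omega$ which is the closure of
an open set with Lipschitz boundary and for which $\Op=\Omega\setminus K_\e$ is
connected. The lower bound uses one further condition, which prevents the
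obstacles from being concentrated at the outer wall. For a compact set
$Q\subset\Omega$ and an integer $L$, both independent of $\e$, it reads
\begin{equation}\label{Cover}
K_\e\text{ is contained in the union of $L$ translates of }K_\e\cap Q .
\end{equation}
This holds with $L=1$ if $K_\e\subset Q$. It also holds, for small $\e$, for the
periodic arrays
\begin{equation}\label{Periodic}
K_\e=\bigcup\bigl\{\e(\kappa+\Oc_\e):\ \kappa\in\mathbb Z^3,\
\e(\kappa+[0,1]^3)\subset\Omega\bigr\},
\end{equation}
where $\Oc_\e$ is any obstacle set in $(0,1)^3$. Indeed, a fixed cube
$Q\subset\Omega$ contains a cubic block of cells of side at least $c$, and a
bounded number of lattice translates of this block cover $\Omega$.

\subsection{Model assumptions}
Let $\nu,\lambda,\beta,T>0$, $\Rey_\e\ge0$ and $F(s)=\frac14(s^2-1)^2$. The
source $G\in C^1(\R)$ satisfies $G(0)=0$ and $0<c_1\le G'\le c_2$, so that
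$GF'\ge-c_2/4$. By \emph{data} we mean targets $\bu_d\in L^2(\Omega_T)^3$,
$\phi_d\in L^2(S;H^1(\Omega))$ and initial values
\begin{equation}\label{Data}
\phi_0\in H^1(\Omega),\qquad \bu_0\in H^\sigma,\qquad
\bu_0^\e\in H^\sigma_\e,\qquad \ov{\bu_0^\e}\to\bu_0\ \text{ in }L^2(\Omega)^3 .
\end{equation}
\emph{Zero initial data} means $\phi_0=0$, $\bu_0=0$ and $\bu_0^\e=0$.

\subsection{Weak formulation}
\begin{definition}[{\cite[Definition 3.1]{CDM}}]\label{DefWeak}
A weak solution of \eqref{State} with control $\bth$ is a triple
\begin{gather*}
\bu\in L^\infty(S;L^2)\cap L^2(S;V_\e)\cap W^{1,4/3}(S;V_\e^*),\\
\phi\in L^\infty(S;H^1(\Op))\cap H^1(S;H^1(\Op)^*),\qquad
\mu\in L^2(S;H^1(\Op)),
\end{gather*}
with initial values $\bu_0^\e$ and $\phi_0|_{\Op}$, such that for a.e.\ $t$ and
all $\zeta\in V_\e$, $\varphi\in H^1(\Op)$,
\begin{align}
\langle\partial_t\bu,\zeta\rangle-\Rey_\e(\bu\otimes\bu,D\zeta)
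+2\nu(D\bu,D\zeta)+\lambda(\phi\nabla\mu,\zeta)&=(\bth,\zeta),\label{W1}\\
\langle\partial_t\phi,\varphi\rangle-(\phi\bu,\nabla\varphi)
+(\nabla\mu,\nabla\varphi)+(G(\phi),\varphi)&=0,\label{W2}\\
(\nabla\phi,\nabla\varphi)+(F'(\phi),\varphi)&=(\mu,\varphi),\label{W3}
\end{align}
and such that
$\Ec^\e=\frac12\|\bu\|^2+\frac\lambda2\|\nabla\phi\|^2+\lambda\int_{\Op}F(\phi)$
satisfies, for a.e.\ $t$,
\begin{equation}\label{Energy}
\Ec^\e(t)+\int_0^t\Bigl(2\nu\|D\bu\|^2+\lambda\|\nabla\mu\|^2
+\lambda(G(\phi),\mu)\Bigr)\le\Ec^\e(0)+\int_0^t(\bth,\bu).
\end{equation}
\end{definition}

Weak solutions exist for every control in $L^2(S\times\Op)^3$
\cite[Remark 3.2]{CDM}; the Galerkin construction needs only a bounded Lipschitz
fluid domain. The SCH system is \eqref{W1}--\eqref{W3} on $\Omega$, with $V$ in
place of $V_\e$, with $\Rey_\e=0$ and with initial values $\bu_0,\phi_0$. By
\cite[Theorems 4.5 and 4.7]{CDM}, for every control in $L^2(\Omega_T)^3$ it has
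exactly one solution in the above classes, and $\partial_t\bu\in L^2(S;V^*)$. We
denote its energy by $\Ec$.

\section{The control problems and main results}\label{Sec4}

Let $\Ac^\e$ be the set of quadruples $\Xi^\e=(\bth^\e,\bu^\e,\phi^\e,\mu^\e)$
made of a control and a corresponding weak solution, so that
$\m_\e=\inf_{\Ac^\e}\J^\e$. Define $\Ac$, $\J$ and $\m=\inf_\Ac\J$ in the same
way for the SCH system on $\Omega$.

\subsection{The lower bound}

\begin{theorem}[Lower bound for the homogenization error]\label{ThLower}
Let $Q\subset\Omega$ be compact and $L\ge1$. There are targets
$(\bu_d^j,\phi_d^j)$, $0\le j\le N$, and constants $c,C>0$, depending only on
$\Omega,Q,L,T,\nu,\beta$, with the following property. For every obstacle set
satisfying \eqref{Cover} and every $\Rey_\e\ge0$, the optimal values for these
targets and zero initial data satisfy
\begin{equation}\label{Lower1}
\m_\e^0-\m^0=-\frac T2|K_\e|,\qquad
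\sum_{j=1}^N(\m_\e^j-\m^j)\ge c\capa(K_\e)-C|K_\e| .
\end{equation}
Consequently, with a smaller $c>0$,
\begin{equation}\label{Lower2}
\max_{0\le j\le N}|\m_\e^j-\m^j|\ge c\capa(K_\e).
\end{equation}
\end{theorem}

The shape of the obstacles is eliminated by the next inequality. We regard
$w=(w_1,\dots,w_N)$, where each $w_j$ is a vector field, as a $3\times N$
matrix field, and we put $Dw=(Dw_1,\dots,Dw_N)$. All norms of arrays are
Euclidean.

\begin{theorem}[Korn--capacity inequality]\label{ThKorn}
Let $1<p<3$, let $K\subset\R^3$ be compact, and let $B$ be a ball of radius $R$.
Assume that either
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $w\in C^1(\R^3)^{3\times N}$, or
\item $K$ is the closure of a Lipschitz open set and
$w\in W^{1,p}(\R^3\setminus K)^{3\times N}$.
\end{enumerate}
If $|w|\ge1$ on $\partial K\cap11B$, in case \textup{(b)} in the sense of
traces, then
\begin{equation}\label{Korn}
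\capa_p(K\cap B)\le C\int_{11B\setminus K}\bigl(|Dw|^p+R^{-p}|w|^p\bigr)\md x
+CR^{-p}|K\cap B| ,
\end{equation}
where $C$ depends only on $p$ and $N$.
\end{theorem}

\subsection{Homogenization for obstacles of vanishing capacity}

\begin{definition}
Let $\Xi^\e\in\Ac^\e$ and $\Xi=(\bth,\bu,\phi,\mu)\in\Ac$. We say that $\Xi^\e$
converges \emph{weakly} to $\Xi$ if the zero extensions of
$\bth^\e,\bu^\e,D\bu^\e,\phi^\e,\nabla\phi^\e,\nabla\mu^\e$ converge weakly in
$L^2(\Omega_T)$ to $\bth,\bu,D\bu,\phi,\nabla\phi,\nabla\mu$, and
$\ov{\mu^\e}\rightharpoonup\mu$ in $L^{4/3}(\Omega_T)$. The convergence is
\emph{strong} if, in addition, the zero extensions of
$\bth^\e,\bu^\e,\phi^\e,\nabla\phi^\e$ converge strongly in $L^2(\Omega_T)$.
\end{definition}

\begin{theorem}[Convergence of the control problems]\label{ThConv}
Let $K_\e$ be obstacle sets with $\capa(K_\e)\to0$, and let $\Rey_\e\to0$. For
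all data as in Section~\ref{Sec3}, the following hold along any sequence
$\e\to0$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $\Xi^\e\in\Ac^\e$ have bounded costs, then a subsequence converges
weakly to some $\Xi\in\Ac$, and $\J(\Xi)\le\liminf\J^\e(\Xi^\e)$ along it.
\item Every $\Xi\in\Ac$ is the strong limit of some $\Xi^\e\in\Ac^\e$, and then
$\J^\e(\Xi^\e)\to\J(\Xi)$.
\item $\m_\e\to\m$. If $\Xi^\e\in\Ac^\e$ and $\J^\e(\Xi^\e)-\m_\e\to0$, then a
subsequence converges strongly to a minimizer of $\J$ on $\Ac$.
\end{enumerate}
\end{theorem}

Condition \eqref{Cover} is not needed here. We do not prove a rate in (iii).

\subsection{The exact criterion}

\begin{corollary}\label{CorCrit}
Assume \eqref{Cover} and $\Rey_\e\to0$. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\capa(K_\e)\to0$;
\item $\m_\e\to\m$ for all data;
\item $\m_\e^j\to\m^j$ for the $N+1$ problems of Theorem~\ref{ThLower}.
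\end{enumerate}
For the arrays \eqref{Periodic} and small $\e$,
\begin{equation}\label{CapPer}
c\min\{1,\rho_\e\}\le\capa(K_\e)\le C\min\{1,\rho_\e\},\qquad
\rho_\e:=\e^{-2}\capa(\Oc_\e),
\end{equation}
so that \textup{(a)} means $\rho_\e\to0$.
\end{corollary}

\begin{remark}[Examples]
In \cite{CDM}, $\Oc_\e$ is a fixed set scaled by $\e^{\alpha-1}$, and $\rho_\e$
is a multiple of $\e^{\alpha-3}$. By \eqref{Lower2}, the convergence of the
optimal values in \cite[Theorem 4.10]{CDM} cannot be $o(\e^{\alpha-3})$ for all
data. For the rods $\Oc_\e=[\frac14,\frac34]\times[\frac12,\frac12+r_\e]^2$ with
$r_\e\to0$, the capacity is comparable to $1/|\log r_\e|$. These obstacles have
length $\e/2$, and they are negligible exactly when $\e^2|\log r_\e|\to\infty$.
Square plates of side $\e^3$ in every cell are never negligible, however thin
they are. Since $\capa(E)\ge c|E|^{1/3}$, the same is true of any shape of
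volume at least $\e^9$.
\end{remark}

\begin{remark}[Bounded cost does not give strong compactness]
In \cite[Theorem 4.9(i)]{CDM}, states of bounded cost have velocities that are
compact in $L^2(\Omega_T)^3$. This fails in the generality of
Theorem~\ref{ThConv}. Let $0\in\Omega$ and consider the pierced shell
\[
K_\e=\{\e\le|x|\le2\e\}\setminus\{x_3>0,\ x_1^2+x_2^2<\e^8\},
\]
whose capacity is $O(\e)$. The field $\min\{1,(2-|x|/\e)_+\}\,e_3\times x$
belongs to $V_\e$. In the fluid its symmetric gradient is $O(\e^3)$, and its
$L^2$ norm is comparable to $\e^{5/2}$. Let $\zeta_\e$ be its normalization in
$L^2(\Op)^3$, and take $\bth^\e=\zeta_\e$ and zero initial data. By
Lemmas~\ref{LemApriori} and~\ref{LemZero} and \eqref{W1}, the costs are bounded
and $(\bu^\e(t),\zeta_\e)=t+O(\e^{1/2})$. As $\ov{\zeta_\e}\rightharpoonup0$, no
subsequence of $\ov{\bu^\e}$ converges strongly.
\end{remark}

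\section{Preliminary results and a priori estimates}\label{Sec5}

\subsection{Shadows and integration by parts}

\begin{lemma}\label{LemShadow}
If a compact set $E$ lies in a ball $B$ of radius $R$, then
$\sigma(E)\le CR\capa(E)$ and $|E|\le2R\sigma(E)$.
\end{lemma}

\begin{proof}
Let $h$ be admissible for $\capa(E)$. A line $\ell$ that meets $E$ cuts $2B$ in
a chord of length between $2R$ and $4R$, so
$1\le C\int_{\ell\cap2B}(R|\nabla h|^2+R^{-1}h^2)$. Integrate over all such
lines with a given direction, and use
$\|h\|_{L^2(2B)}\le CR\|h\|_{L^6}\le CR\|\nabla h\|$. The second bound follows
from Fubini's theorem.
\end{proof}

\begin{lemma}\label{LemSlice}
Let $O\subset\R^3$ be open, $K$ compact, $\xi\in\mathbb S^2$ and $1<r\le2$. Let
$v,g\in L^r(O)$, with $v\in W^{1,1}_{\rm loc}(O\setminus K)$ and
$\partial_\xi v=g$ in $O\setminus K$. For every Lipschitz function $\varphi$
with compact support in $O$,
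\[
\Bigl|\int_O(g\varphi+v\,\partial_\xi\varphi)\Bigr|
\le C_\varphi\,\sigma(K)^{1-1/r}\bigl(\|v\|_{L^r(O)}+\|g\|_{L^r(O)}\bigr).
\]
\end{lemma}

\begin{proof}
On almost every line of direction $\xi$ that misses $K$, the integrand is the
derivative of $v\varphi$ and has integral zero. The remaining lines meet
$\supp\varphi$ in a set of volume at most $C_\varphi\sigma(K)$, where we apply
H\"older's inequality.
\end{proof}

For vector fields we use this lemma through the identity
$\partial_\xi(\bv\cdot\xi)=\xi\cdot(D\bv)\xi$. Recall that six fixed matrices
$\xi\otimes\xi$ span the symmetric matrices.

\subsection{A Sobolev inequality and solenoidal test fields}

The two lemmas of this subsection are needed only for Theorem~\ref{ThConv}.

\begin{lemma}\label{LemSob}
There is $H_\e\in C^1(\R^3)$ with $H_\e\ge2$ on $K_\e$ and
$\|H_\e\|^2_{H^1(\Omega)}\le C\capa(K_\e)$ such that
\[
\|\bv\|_{L^6(\Omega\cap\{H_\e<1\})}\le C\|D\bv\|_{L^2(\Op)}
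\qquad\text{for all }\bv\in V_\e .
\]
\end{lemma}

\begin{proof}
Take $h$ admissible for $\capa(K_\e)$ with $\|\nabla h\|^2\le2\capa(K_\e)$, and
put $H_\e=(2\pi)^{-1}I(|\nabla h|)$. This function is $C^1$, because
$|\nabla h|$ is Lipschitz with compact support, and \eqref{Riesz} bounds its
norm. The integral of $|\nabla h|$ over a ray that meets $K_\e$ is at least $1$.
Hence $H_\e\ge2$ on $K_\e$. For the same reason, if $H_\e(x)<1$, the directions
$\xi$ of the rays from $x$ that miss $K_\e$ form a set of measure greater than
$2\pi$. For these $\xi$ and $\bv\in C_c^\infty(\R^3)^3$,
\[
|\bv(x)\cdot\xi|\le\int_0^\infty\bigl(\chi_{\R^3\setminus K_\e}|D\bv|\bigr)
(x+t\xi)\md t .
\]
The integral of the left side over such a set of directions is at least
$c|\bv(x)|$. Thus $|\bv|\le CI(\chi_{\R^3\setminus K_\e}|D\bv|)$ on
$\{H_\e<1\}$, and \eqref{Riesz} applies. An element of $V_\e$, extended by zero
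outside $\Omega$, is a limit of such fields in $H^1(\R^3\setminus K_\e)^3$.
\end{proof}

\begin{lemma}\label{LemTest}
Let $H_\e\in C^1(\R^3)$ with $\|H_\e\|_{H^1(\Omega)}\to0$. Every $\zeta\in V$ is
the limit in $V$ of fields $\zeta_\e\in V$ that vanish a.e.\ on $\{H_\e\ge1\}$.
\end{lemma}

\begin{proof}
The fields $\zeta$ with this property form a closed subspace $W$ of $V$.

\textbf{Step 1: Mollified loops belong to $W$.}
Let $\Gamma$ be a closed polygonal path of length $\ell>0$, and let
$j\in C_c^\infty(\R^3)$ satisfy $\Gamma+\supp j\subset\Omega$. Choose a compact
neighborhood $\Rc$ of the identity in $SO(3)$ with
$\Rc\Gamma+\supp j\subset\Omega$. Let $\mathsf s_A$ be the arclength measure on
the rotated path $A\Gamma$, and let $\mathsf t_A$ be $\mathsf s_A$ times the
unit tangent. Then $\dv\mathsf t_A=0$. An edge of direction $\xi$ contributes at
most $C(1+|k\cdot A\xi|)^{-1}$ to the Fourier transforms of these measures.
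Averaging with respect to Haar measure gives
\begin{equation}\label{Decay}
\fint_\Rc\bigl(|\widehat{\mathsf s_A}(k)|^2+|\widehat{\mathsf t_A}(k)|^2\bigr)
\md A\le C(1+|k|)^{-1}.
\end{equation}
In this step the constants may depend on $\Gamma$, $j$ and $\Rc$.

Let $\chi\in C_c(\Omega;[0,1])$ equal $1$ on $\Rc\Gamma+\supp j$, and put
\begin{gather*}
g_\e=\chi\bigl(|\nabla H_\e|+\ell^{-1}|H_\e|\bigr),\qquad
b_A(y)=\int g_\e(y+z)\md\mathsf s_A(z),\\
\zeta=\fint_\Rc\mathsf t_A*j\md A,\qquad
\zeta_\e=\fint_\Rc\mathsf t_A*\bigl(j\,(1-b_A)_+\bigr)\md A .
\end{gather*}
Both fields are solenoidal and compactly supported in $\Omega$. If
$y\in\supp j$, then $b_A(y)$ is at least the maximum of $H_\e$ on the loop
$y+A\Gamma$. Every loop through a point of $\{H_\e\ge1\}$ therefore has weight
zero in $\zeta_\e$, so $\zeta_\e$ vanishes on that set.

By \eqref{Decay}, $\fint_\Rc\|b_A\|^2_{H^{1/2}(\R^3)}\md A\le C\|g_\e\|^2$. The
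Gagliardo form of the norm shows that $d_A=j\min\{1,b_A\}$ satisfies
$\|d_A\|_{H^{1/2}}\le C\|b_A\|_{H^{1/2}}$. Since
$\zeta-\zeta_\e=\fint_\Rc\mathsf t_A*d_A\md A$, the Cauchy--Schwarz inequality
in $A$ and \eqref{Decay} give
\[
\|\zeta-\zeta_\e\|^2_{H^1}\le C\fint_\Rc\|d_A\|^2_{H^{1/2}}\md A
\le C\|g_\e\|^2\longrightarrow0 .
\]
Hence $\zeta\in W$. Shrinking $\Rc$, we get $\mathsf t_{\rm Id}*j\in W$.

\textbf{Step 2: Density.}
Let $\mathbf f\in(H^1_0(\Omega)^3)^*$ vanish on $W$, and let $j_\delta$ be an
even mollifier supported in $B(0,\delta)$. By Step~1, $j_\delta*\mathbf f$ has
zero circulation along all closed polygons in
$\{x:\dist(x,\R^3\setminus\Omega)>\delta\}$, so it is a gradient there. Letting
$\delta\to0$, we see that $\mathbf f$ vanishes on the solenoidal fields in
$C_c^\infty(\Omega)^3$. These are dense in $V$, so $W=V$.
\end{proof}

\subsection{A priori estimates}

Choosing $\varphi=G(\phi)$ in \eqref{W3}, as in \cite{CDM}, gives
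\begin{equation}\label{Source}
(G(\phi),\mu)=\int\bigl(G'(\phi)|\nabla\phi|^2+G(\phi)F'(\phi)\bigr)
\ge-\frac{c_2}4|\Omega| .
\end{equation}

\begin{lemma}\label{LemApriori}
For initial values as in \eqref{Data} and controls bounded in $L^2$, the
following are bounded uniformly in $\e$: $\bu^\e$ and $\nabla\phi^\e$ in
$L^\infty(S;L^2)$, $\phi^\e$ in $L^\infty(S;L^4)$, $D\bu^\e$ and $\nabla\mu^\e$
in $L^2(S;L^2)$, and $\mu^\e$ in $L^2(S;L^{4/3})$.
\end{lemma}

\begin{proof}
All bounds but the last follow from \eqref{Energy}, \eqref{Source} and
Gr\"onwall's inequality. Let $\phi_k$ be $\phi^\e$ truncated at $\pm k$, and
test \eqref{W3} with $\mu^\e-F'(\phi_k)$. We have $F''\ge-1$, and
$F'(\phi_k)\to F'(\phi^\e)$ in $L^2(\Op)$ for fixed $\e$. Hence
\[
\|\mu^\e-F'(\phi^\e)\|^2\le(\nabla\phi^\e,\nabla\mu^\e)+\|\nabla\phi^\e\|^2 .
\]
It remains to note that $F'(\phi^\e)$ is bounded in $L^\infty(S;L^{4/3})$.
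\end{proof}

\begin{lemma}\label{LemZero}
If $\phi_0=0$, then $\phi=\mu=0$ for every weak solution of the NSCH system or
of the SCH system.
\end{lemma}

\begin{proof}
Testing \eqref{W2} with $\phi$ gives
$\frac12\frac{\mathrm d}{\mathrm dt}\|\phi\|^2+(\nabla\mu,\nabla\phi)\le0$. As
$\phi\in L^\infty(S;H^1)$, we have $\|F'(\phi)\|^2\le M\|\phi\|_{H^1}^2$ with a
constant $M$ depending on the solution and the domain. Testing \eqref{W3} with
$\mu$ and with $\phi$ yields
\[
(\nabla\mu,\nabla\phi)\ge\tfrac12\|\mu\|^2-\tfrac M2\|\phi\|^2_{H^1},\qquad
\|\phi\|^2_{H^1}\le\|\mu\|\,\|\phi\|+2\|\phi\|^2 .
\]
Young's and Gr\"onwall's inequalities give $\phi=0$, and then $\mu=0$.
\end{proof}

\section{The Korn--capacity inequality}\label{Sec6}

This section proves Theorem~\ref{ThKorn}. Fix exponents
\[
1<q<p,\qquad 3-q<s<2,\qquad \gamma:=1-\frac{3-s}q>0,
\]
depending only on $p$. Constants depend only on $p$ and $N$ unless indicated.
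Until Section~\ref{SSecKornProof} we assume that $w\in C^1(\R^3)^{3\times N}$
and that
\begin{equation}\label{Fat}
K\text{ is compact and is a union of balls of a common radius }h>0 .
\end{equation}
No constant will depend on $h$. For a ball $B$ of radius $r$ and a set $E$, put
\[
f=\chi_{\R^3\setminus K}|Dw|,\qquad e(B)=r\Bigl(\fint_Bf^q\Bigr)^{1/q},\qquad
\Hc(E)=\inf\Bigl\{\sum_ir_i^s:\ E\subset\bigcup_iB(x_i,r_i)\Bigr\}.
\]

\begin{definition}
Let $\eta\in(0,\frac18)$ be a small constant, fixed below. A ball $B$ of radius
$r$ is \emph{thin} if $\Hc(K\cap B)<\eta r^s$. It is \emph{marginal} if it is
thin and $\Hc(K\cap2B)\ge\eta(r/2)^s$. A \emph{successor} of $B$ is either
$\frac12B$ or a translate of $B$ by a vector of length at most $r/2$.
\end{definition}

A successor of $B$ lies in $2B$ and has radius at least $r/2$. Hence
\begin{equation}\label{Succ}
\text{a thin ball with a successor that is not thin is marginal.}
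\end{equation}
A cover with $\sum r_i^s<\eta r^s$ also satisfies $\sum r_i^2<\eta r^2$ and
$\sum r_i^3<\eta r^3$. In particular $|K\cap B|<\eta|B|$ for thin $B$. If
$x\in K$ and $r\le h$, then $K\cap B(x,r)$ contains a ball of radius $r/2$ by
\eqref{Fat}, so $B(x,r)$ is not thin.

We shall use twice that, for $x$ in a ball $B$ and any ball $B(z,\rho)$,
\begin{equation}\label{Cone}
\bigl|\{y\in B:\ [x,y]\cap B(z,\rho)\ne\emptyset\}\bigr|
\le C|B|\min\{1,\rho^2|x-z|^{-2}\}.
\end{equation}
This is the bound for the solid angle under which $B(z,\rho)$ is seen from $x$.

\subsection{Rigid motions on thin balls}

A \emph{rigid motion} is an affine map $\br:\R^3\to\R^{3\times N}$ with
$D\br=0$. The next lemma is a weak form of the inequality of \cite{CCF}.

\begin{lemma}\label{LemRigid}
If $\eta$ is small enough, then for every thin ball $B$ there are a rigid motion
$\br_B$ and a set $E_B$ with $K\cap B\subset E_B\subset B$ such that
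\[
|E_B|\le\tfrac1{100}|B|,\qquad |w-\br_B|\le Ce(B)\quad\text{on }B\setminus E_B .
\]
\end{lemma}

\begin{proof}
By scaling, let $B=B(0,1)$. Call $(x,y)\in B\times B$ \emph{bad} if $[x,y]$
meets $K$ or if $\int_0^1f(x+t(y-x))\md t>Me(B)$, and \emph{good} otherwise.
Integrating \eqref{Cone} in $x$ and summing over a cover of $K\cap B$, we see
that the pairs of the first kind have measure at most $C\eta$. Moreover,
\[
\int_B\int_B\int_0^1f(x+t(y-x))\md t\md x\md y\le C\int_Bf\le Ce(B),
\]
by a change of variable in $y$ for $t\ge\frac12$ and in $x$ for $t<\frac12$.
The bad pairs thus have measure at most $C(\eta+M^{-1})$. For a good pair,
integration along the segment gives
\begin{equation}\label{GoodPair}
\bigl|(w(x)-w(y))^\top(x-y)\bigr|\le4Me(B).
\end{equation}

Fix four small balls in $B$ such that any choice of one point from each gives a
uniformly nondegenerate tetrahedron. If $\eta$ and $M^{-1}$ are below an
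absolute constant, Fubini's theorem and Chebyshev's inequality provide such
points $y_0,\dots,y_3$ with two properties: all six pairs $(y_i,y_j)$ are good,
and for each $i$ the set of $x$ for which $(x,y_i)$ is bad has measure at most
$|B|/400$. Fix such an $M$, and let $E_B$ be the union of these four sets. It
contains $K\cap B$.

Let $a$ be the affine map with $a(y_i)=w(y_i)$. A symmetric matrix is determined
by its quadratic form on the six edges of a tetrahedron, so \eqref{GoodPair}
gives $|Da|\le Ce(B)$. The rigid motion $\br_B(x)=a(x)-(Da)x$ then satisfies
$|w(y_i)-\br_B(y_i)|\le Ce(B)$. The left side of \eqref{GoodPair} vanishes for
rigid motions. Therefore, for $x\in B\setminus E_B$,
\[
\bigl|(w(x)-\br_B(x))^\top(x-y_i)\bigr|\le Ce(B),\qquad i=0,\dots,3 .
\]
Taking differences replaces $x-y_i$ by the basis $y_i-y_0$, $i=1,2,3$, and
proves the claim.
\end{proof}

For an affine map $a$ and $E\subset B$ with $|E|\ge|B|/10$, one has
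$\sup_{4B}|a|\le C\fint_E|a|$. Hence, for a thin ball $B$ and a constant matrix
$w_0$,
\begin{equation}\label{RigidSize}
\sup_{4B}|\br_B-w_0|\le\frac C{|B|}\int_{B\setminus K}|w-w_0|+Ce(B).
\end{equation}
If $B'$ is a thin successor of a thin ball $B$, then $B\cap B'\supset\frac12B$,
and the choice $E=\frac12B\setminus(E_B\cup E_{B'})$ gives
\begin{equation}\label{RigidStep}
\sup_{4B}|\br_B-\br_{B'}|\le C\bigl(e(B)+e(B')\bigr).
\end{equation}

\subsection{Descent to the boundary}

Lemma~\ref{LemRigid} says nothing about $w$ on $\partial K$. We reach
$\partial K$ by passing from one marginal ball to a smaller one.

\begin{lemma}\label{LemDescent}
If $\eta$ is fixed small enough, then for every marginal ball $B$ there is a
marginal ball $B'$ of at most half the radius such that
\[
4B'\subset4B,\qquad e(4B')\le\tfrac12e(4B),\qquad
\sup_{4B'}|\br_{B'}-\br_B|\le Ce(4B).
\]
\end{lemma}

\begin{proof}
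Let $B=B(0,1)$. We use a radius $\delta\in(0,\frac18)$, which is chosen after
$\eta$.

\textbf{Step 1: Starting points.}
We claim that there is a measurable set $Y\subset\frac12B$ with
$|Y|\ge\frac12|\frac12B|$ such that, for $y\in Y$,
\begin{equation}\label{Start}
B(y,\delta)\text{ is thin},\qquad
|E_B\cap B(y,\delta)|\le\tfrac12|B(y,\delta)| .
\end{equation}
By Chebyshev's inequality, the second condition fails on a set of measure at
most $2|E_B|\le\frac{16}{100}|\frac12B|$. For the first, cover $K\cap B$ by
balls $B(x_i,r_i)$ with $\sum r_i^s<\eta$. Discard the points of the balls
$B(x_i,2r_i)$ with $r_i\ge\delta$; they have measure at most $C\eta$. For the
remaining $y\in\frac12B$,
\[
\Hc(K\cap B(y,\delta))\le\sum_ir_i^s\chi_{B(x_i,2\delta)}(y).
\]
The right side has integral at most $C\eta\delta^3$, so it reaches
$\eta\delta^s$ only on a set of measure at most $C\delta^{3-s}$. The claim
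follows when $\eta$ and $\delta^{3-s}$ are below an absolute constant. We now
fix $\eta$.

For $y\in Y$, both $\br_B$ and $\br_{B(y,\delta)}$ approximate $w$ on at least
$\frac{49}{100}$ of $B(y,\delta)$. Their difference is affine, so
\begin{equation}\label{StartRigid}
\sup_{4B}|\br_{B(y,\delta)}-\br_B|\le C_\delta\,e(4B).
\end{equation}

\textbf{Step 2: A segment on which the strain does not concentrate.}
Since $B$ is marginal, Frostman's lemma \cite[Theorem 8.8]{Mattila} gives a
probability measure $\omega$ on $K\cap2B$ with $\omega(B(z,\rho))\le C\rho^s$
for all balls. Choose $x$ with law $\omega$ and, independently, $y$ uniformly in
$Y$. By \eqref{Cone} applied in $2B$, and by summation over dyadic annuli, the
segment $[x,y]$ meets a given ball $B(z,\rho)$ with probability at most
\begin{equation}\label{Hit}
C\int\min\{1,\rho^2|x-z|^{-2}\}\md\omega(x)
\le C\sum_{k\ge0}4^{-k}(2^k\rho)^s\le C\rho^s .
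\end{equation}
Here we used $s<2$. The constant does not depend on $\delta$.

Call a ball $B(z,\rho)\subset4B$ \emph{heavy} if
$\int_{B(z,\rho)}f^q>M\rho^s\int_{4B}f^q$. By Vitali's covering lemma there are
disjoint heavy balls $B(z_i,\rho_i)$ whose fivefold enlargements cover all heavy
balls. Disjointness gives $\sum\rho_i^s\le M^{-1}$. By \eqref{Hit}, the segment
meets one of the enlargements with probability at most $C/M$. Choose $M$,
independently of $\delta$, so that this is less than $1$. We obtain
$x\in K\cap2B$ and $y\in Y$ such that no ball centered on $[x,y]$ is heavy.
Thus, with $C_1$ independent of $\delta$,
\begin{equation}\label{Light}
e(B(z,\rho))\le C_1\rho^\gamma e(4B)\qquad
\text{for }z\in[x,y],\ 0<\rho\le2 .
\end{equation}
We now fix $\delta$ so small that also $C_1(4\delta)^\gamma\le\frac12$.

\textbf{Step 3: The chain.}
Form a sequence of successors as follows. Start from $B(y,\delta)$, move the
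center along the segment to $x$ in at most $6/\delta$ steps, and then halve the
radius repeatedly. The first ball is thin by \eqref{Start}. Some later ball is
not, because $x\in K$. Let $B'$ be the ball that precedes the first one that is
not thin. It is marginal by \eqref{Succ}. Its center is on $[x,y]\subset2B$ and
its radius is at most $\delta$. Hence $4B'\subset4B$, and \eqref{Light} gives
$e(4B')\le\frac12e(4B)$.

It remains to add up \eqref{StartRigid} and the bounds \eqref{RigidStep} along
the chain up to $B'$. Each of the translations changes the rigid motion by at
most $C_\delta e(4B)$ on $4B$. If $B(x,2^{-k}\delta)$ is halved before $B'$ is
reached, then its fourfold enlargement contains $4B'$, and by \eqref{Light} the
change on $4B'$ is at most $C2^{-k\gamma}e(4B)$. These terms are summable.
\end{proof}

\begin{lemma}\label{LemBoundary}
For every marginal ball $B$ there is a point $x\in\partial K\cap4B$ with
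$|w(x)-\br_B(x)|\le Ce(4B)$.
\end{lemma}

\begin{proof}
Iterating Lemma~\ref{LemDescent} gives marginal balls $B=B_0,B_1,\dots$ such
that the balls $4B_k$ decrease to a point $x$, and $e(4B_k)\le2^{-k}e(4B)$. Each
$4B_k$ meets both $K$ and its complement, so $x\in\partial K$. Summation gives
$|\br_{B_k}(x)-\br_B(x)|\le Ce(4B)$. Finally, $\br_{B_k}(x)\to w(x)$ by
\eqref{RigidSize} with $w_0=w(x)$ and the continuity of $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThKorn}}\label{SSecKornProof}

\begin{proof}
By scaling and translation, let $B=B(0,\frac12)$. In Steps~1--3 we prove case
(a) with $10B=B(0,5)$ in place of $11B$.

\textbf{Step 1: Reductions.}
Put $X=\int_{10B\setminus K}(|Dw|^p+|w|^p)+|K\cap B|$. Since
$\capa_p(K\cap B)\le\capa_p(B)$, we may assume that $X$ is smaller than a fixed
constant. Replace $K$ by its closed $h$-neighborhood and $w$ by $2w$. For small
$h$, continuity of $w$ and of Lebesgue measure give
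\[
|w|\ge1\ \text{ on }\partial K\cap9B,\qquad |K\cap B|\le\tfrac12|B| ,
\]
and \eqref{Fat} holds. The capacity has not decreased. With the uncentered
maximal operator $\mathcal M$, put
\[
f_0=\chi_{10B\setminus K}\bigl(|Dw|+|w|\bigr),\qquad
g=(\mathcal Mf_0^q)^{1/q}.
\]
Since $q<p$, we have $\|g\|^p_{L^p}\le CX$.

\textbf{Step 2: Unit balls centered in $B$ are thin.}
Choose $y\in B\setminus K$ with $g(y)^p\le CX$. Suppose that $B(y,\rho)$ is
marginal for some $\rho\le1$. As $B(y,4\rho)\subset9B$,
Lemma~\ref{LemBoundary} and \eqref{RigidSize} with $w_0=0$ give $1\le Cg(y)$.
This is impossible for small $X$. Consequently, whenever $\rho\le1$ and
$B(y,\rho)$ is thin,
\[
\Hc(K\cap B(y,2\rho))<\eta(\rho/2)^s,
\]
so that $B(y,2\rho)$ is thin as well. Small balls around $y$ miss $K$ and are
thin. Induction over the dyadic radii gives $\Hc(K\cap B(y,2))<\eta$. For
$x\in B$ we have $B(x,1)\subset B(y,2)$, so $B(x,1)$ is thin.

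\textbf{Step 3: A pointwise bound.}
Let $x\in K\cap B$. Halve $B(x,1)$ repeatedly, and stop just before the first
ball that is not thin. The last ball is marginal. Apply Lemma~\ref{LemBoundary}
to it, \eqref{RigidStep} to the preceding steps, and \eqref{RigidSize} to
$B(x,1)$. This gives
\[
1\le C\sum_{k\ge-2}2^{-k}\Bigl(\fint_{B(x,2^{-k})}f_0^q\Bigr)^{1/q}
\le C\sum_{k\ge-2}2^{-k}\fint_{B(x,2^{-k})}g\le C\,Ig(x).
\]
By \eqref{Riesz}, $\capa_p(K\cap B)\le C\|g\|_{L^p}^p\le CX$.

\textbf{Step 4: Sobolev fields.}
In case (b), extend $w$ to $W^{1,p}(\R^3)^{3\times N}$ and take smooth
$w^k\to w$ in this space. Let $\chi$ be a cutoff function supported in the
interior of $11B$ and equal to $1$ on $10B$. The function $\chi(1-|w|)_+$ has
zero trace on $\partial K$. It is therefore the limit in $W^{1,p}(\R^3)$ of
functions $b^k\in C_c^\infty(\R^3\setminus\partial K)$. The Lipschitz functions
$d^k=\chi(1-|w^k|)_+-b^k$ tend to zero in $W^{1,p}(\R^3)$, and
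$|w^k|+d^k\ge1$ on $\partial K\cap10B$. After a slight mollification of $d^k$,
the $N+1$ fields $2(w^k,d^ke_1)$ satisfy the hypotheses of Steps~1--3. Letting
$k\to\infty$ gives \eqref{Korn}.
\end{proof}

\section{The homogenized system}\label{Sec7}

In this section $\capa(K_\e)\to0$ and $\Rey_\e\to0$. By Lemma~\ref{LemShadow},
$\sigma(K_\e)\to0$ and $|K_\e|\to0$.

\begin{lemma}\label{LemLimit}
If $\Xi^\e\in\Ac^\e$ have controls bounded in $L^2$, then a subsequence
converges weakly to some $\Xi\in\Ac$, with $\ov{\phi^\e}\to\phi$ a.e.\ and in
$L^r(\Omega_T)$ for $r<4$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Weak limits.}
By Lemma~\ref{LemApriori}, all the zero extensions have weak limits along a
subsequence. Lemma~\ref{LemSlice} with $O=\Omega$ and $r=\frac43$, integrated in
time, identifies the limits of $\ov{\nabla\phi^\e}$ and $\ov{\nabla\mu^\e}$ as
$\nabla\phi$ and $\nabla\mu$. Hence $\phi\in L^\infty(S;H^1(\Omega))$ and
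$\mu\in L^2(S;H^1(\Omega))$. Extend the velocities by zero outside $\Omega$. The
same lemma with $O=\R^3$ identifies the limit of $\ov{D\bu^\e}$ as $D\bu$ on
$\R^3$. By Korn's inequality on $\R^3$, $\bu\in L^2(S;H^1(\R^3)^3)$. As $\bu$ is
solenoidal and vanishes outside $\Omega$, we get $\bu\in L^2(S;V)$.

\textbf{Step 2: Compactness of the order parameter.}
Let $\Omega'\Subset\Omega$ and let $y\in\R^3$ be small. On the lines of
direction $y$ that miss $K_\e$ we integrate $\nabla\phi^\e$, and on the other
lines we use the $L^4$ bound. For a.e.\ $t$ this gives
\[
\|\ov{\phi^\e}(t,\cdot+y)-\ov{\phi^\e}(t)\|_{L^2(\Omega')}
\le C|y|+C\sigma(K_\e)^{1/4}.
\]
Thus $\ov{\phi^\e}$ is within $C\delta+o(1)$ of its spatial mollification
$j_\delta*\ov{\phi^\e}$ in $L^2(S\times\Omega')$. For fixed $\delta$, the latter
is bounded in $H^1(S\times\Omega')$, by \eqref{W2} with
$\varphi=j_\delta(x-\cdot)$. Hence $\ov{\phi^\e}\to\phi$ in
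$L^2(S\times\Omega')$. The $L^4$ bound gives convergence in $L^r(\Omega_T)$ for
$r<4$, and a further subsequence converges a.e.

\textbf{Step 3: The equations.}
By Step~2, $F'(\ov{\phi^\e})\to F'(\phi)$ and $G(\ov{\phi^\e})\to G(\phi)$ in
$L^1(\Omega_T)$. The products $\ov{\phi^\e\bu^\e}$ and
$\ov{\phi^\e\nabla\mu^\e}$ are bounded in $L^{4/3}(\Omega_T)$ and converge
weakly to $\phi\bu$ and $\phi\nabla\mu$. Let $\chi\in C^1([0,T])$ with
$\chi(T)=0$. We test \eqref{W2} and \eqref{W3} with $\chi\varphi$,
$\varphi\in C^\infty(\ov\Omega)$, integrate by parts in time, and pass to the
limit.

For $\zeta\in V$, take $\zeta_\e$ from Lemma~\ref{LemTest}, with $H_\e$ from
Lemma~\ref{LemSob}. This field vanishes near $K_\e$, so $\chi\zeta_\e$ is
admissible in \eqref{W1}. Since $D\zeta_\e=0$ a.e.\ on $\{H_\e\ge1\}$, the
convective term is bounded by
\[
C\Rey_\e\int_S\|\bu^\e\|^2_{L^6(\Omega\cap\{H_\e<1\})}\md t\;
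\|D\zeta_\e\|_{L^{3/2}(\Omega)}\le C\Rey_\e\longrightarrow0 .
\]
The other terms converge because $\zeta_\e\to\zeta$ in $H^1$, hence in $L^4$. We
obtain the SCH system together with its initial conditions. As
$\phi\bu\in L^2(S;L^3)$ and $\phi\nabla\mu\in L^2(S;L^{3/2})$, the equations
give $\partial_t\phi\in L^2(S;H^1(\Omega)^*)$ and $\partial_t\bu\in L^2(S;V^*)$.
Thus $\Xi\in\Ac$.
\end{proof}

\begin{lemma}\label{LemStrong}
If in Lemma~\ref{LemLimit} also $\ov{\bth^\e}\to\bth$ strongly in
$L^2(\Omega_T)^3$, then the subsequence converges strongly to $\Xi$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The limit loses no energy.}
The functional $\Psi(\phi)=\int_\Omega(\frac12|\nabla\phi|^2+\frac14\phi^4)$ is
convex. By \eqref{W3}, for $h>0$ and a.e.\ $t<T-h$,
\[
\Psi(\phi(t+h))-\Psi(\phi(t))\ge\bigl(\mu(t)+\phi(t),\phi(t+h)-\phi(t)\bigr).
\]
Divide by $h$, integrate in time and let $h\to0$. Since
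$\phi\in C([0,T];L^2(\Omega))$ and $\Psi$ is lower semicontinuous on $L^2$, we
obtain
$\Psi(\phi(t))\ge\Psi(\phi_0)+\int_0^t\langle\partial_t\phi,\mu+\phi\rangle$
for a.e.\ $t$. We combine this with
$\frac12\frac{\mathrm d}{\mathrm dt}\|\phi\|^2=\langle\partial_t\phi,\phi\rangle$
and with the SCH equations tested with $\bu$ and $\lambda\mu$. The result is
\begin{equation}\label{Reverse}
\Ec(t)+\int_0^t\Bigl(2\nu\|D\bu\|^2+\lambda\|\nabla\mu\|^2
+\lambda(G(\phi),\mu)\Bigr)\ge\Ec(0)+\int_0^t(\bth,\bu).
\end{equation}

\textbf{Step 2: Convergence of the norms.}
Insert \eqref{Source} into \eqref{Energy} and \eqref{Reverse}, and integrate
both over $t\in S$. The right side of the first converges to that of the second.
Each term on the left is lower semicontinuous. For the squared norms this is due
to weak convergence; note that
$G'(\ov{\phi^\e})^{1/2}\,\ov{\nabla\phi^\e}\rightharpoonup
G'(\phi)^{1/2}\nabla\phi$. For the terms with $F$ and $GF'$, which are bounded
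below, it follows from Fatou's lemma and $|K_\e|\to0$. By \eqref{Reverse}, the
upper limit of the sum of these terms does not exceed the sum of their limit
counterparts. Hence each term converges. In particular the $L^2(\Omega_T)$ norms
of $\ov{\bu^\e}$ and $\ov{\nabla\phi^\e}$ converge, which proves the lemma.
\end{proof}

\section{Proofs of the results on the control problems}\label{Sec8}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{ThLower}]
Write $K=K_\e$. By Lemma~\ref{LemZero}, $\phi$ and $\mu$ vanish for all
admissible quadruples of both problems. For $(\bu_d^0,\phi_d^0)=(0,1)$ the zero
control is therefore optimal, with $\m_\e^0=\frac T2|\Op|$ and
$\m^0=\frac T2|\Omega|$. This is the first relation in \eqref{Lower1}, and
\eqref{Lower2} follows from \eqref{Lower1}. It remains to prove the second
relation, for which we take $\phi_d^j=0$.

\textbf{Step 1: Choice of finitely many modes.}
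Let $(\psi_j)_{j\ge1}$ be an orthonormal basis of $H^\sigma$ made of Stokes
eigenfunctions,
\begin{equation}\label{Eigen}
-2\nu\dv D\psi_j+\nabla p_j=\Lambda_j\psi_j,\qquad \psi_j\in V,\qquad
0<\Lambda_1\le\Lambda_2\le\cdots .
\end{equation}
Since $\partial\Omega\in C^{2,1}$, the $L^q$ and Schauder estimates for the
Stokes system \cite[Chapter IV]{Galdi} give $\psi_j\in C^2(\ov\Omega)^3$ and
$p_j\in C^1(\ov\Omega)$. The expansion of a smooth, compactly supported
solenoidal field converges in $H^2$, hence uniformly. Such a field can take any
value at a given point. Thus, for $x\in\Omega$ and $n\in\mathbb S^2$, the
numbers $\psi_j(x)\cdot n$ do not all vanish. Let $Q'\subset\Omega$ be a closed
$d$-neighborhood of $Q$. By compactness there are $N$ and $c_0>0$ with
\begin{equation}\label{Span}
\sum_{j=1}^N(\psi_j(x)\cdot n)^2\ge c_0^2\qquad
\text{for all }x\in Q',\ n\in\mathbb S^2 .
\end{equation}
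Let $0<\tau\le\min\{1,T,(d/11)^2\}$, to be fixed in Step~5. Until then, only the
constants written $C_\tau$ depend on $\tau$. With norms taken over $\Omega$, put
\[
\Dc_j=\inf_{\bv\in V_\e}\Bigl(2\nu\|\ov{D\bv}-D\psi_j\|^2
+\tau^{-1}\|\ov\bv-\psi_j\|^2\Bigr),\qquad \Dc=\sum_{j=1}^N\Dc_j .
\]

\textbf{Step 2: The modes detect the capacity.}
Let $\bv_1,\dots,\bv_N\in V_\e$. Define $w=c_0^{-1}(\bv_j-\psi_j)_{j\le N}$ on
$\Op$, and $w=0$ outside $\Omega$. Since $\bv_j\cdot\bn=0$ on $\partial K$,
\eqref{Span} gives $|w|\ge|w^\top\bn|\ge1$ on $\partial K\cap Q'$. It also gives
$c_0^2|K\cap Q'|\le\sum_j\|\ov{\bv_j}-\psi_j\|^2$.

Cover $Q$ by balls $B_i$ of radius $\sqrt\tau$, centered in $Q$, such that the
balls $11B_i\subset Q'$ have bounded overlap. We apply Theorem~\ref{ThKorn} with
$p=2$ on each of them, add, and take the infimum over the $\bv_j$. This yields
$\sum_i\capa(K\cap B_i)\le C\Dc$. By \eqref{Cover}, subadditivity and
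Lemma~\ref{LemShadow},
\begin{equation}\label{Detect}
\capa(K)\le C\Dc,\qquad \sigma(K)\le C\sqrt\tau\,\Dc .
\end{equation}

\textbf{Step 3: The targets.}
Fix $j\in\{1,\dots,N\}$ and write $\psi=\psi_j$, $\Lambda=\Lambda_j$. For
$0<t\le\tau$ put
\[
k(t)=\frac1t-\frac1\tau,\qquad g(t)=t\,e^{-(\Lambda+1/\tau)t},\qquad
a(t)=k(t)g(t).
\]
For $t>\tau$ put $a(t)=0$ and $g(t)=g(\tau)e^{-\Lambda(t-\tau)}$. Then $a$ is
Lipschitz, $g(0)=0$ and $g'+\Lambda g=a$. Hence
$\Xi=(a\psi,g\psi,0,0)\in\Ac$. We choose the bounded target
\[
\bu_d^j=\bigl(g+\beta(\Lambda a-a')\bigr)\psi ,
\]
and we shall use only that $\m^j\le\J(\Xi)$.

Let $\Xi^\e\in\Ac^\e$ be arbitrary. On $\Omega_T$ define
\[
\bz=\ov{\bu^\e}-g\psi,\qquad Z=\ov{D\bu^\e}-gD\psi,\qquad
\bvt=\ov{\bth^\e}-a\psi,
\]
and put $y(t)=(\bz,\psi)$ and $b(t)=(\bvt,\psi)$. We expand the squares in the
cost, drop $\frac12\int_S\|\bz\|^2$, and note that $\J^\e$ omits the integral of
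$\frac12|\bu_d^j|^2$ over $S\times K$. This gives
\begin{equation}\label{Expand}
\J^\e(\Xi^\e)-\J(\Xi)\ge\beta\int_0^\tau\Bigl(ab+(a'-\Lambda a)y
+\tfrac12\|\bvt\|^2\Bigr)\md t-C_\tau|K| .
\end{equation}

Next put
\[
r(t)=2\nu(Z,D\psi)-\Lambda y,\qquad X(t)=2\nu\|Z\|^2+\tau^{-1}\|\bz\|^2 .
\]
By \eqref{Eigen} and $(\bz,\nabla p_j)=0$, we have
$r=2\nu\bigl[(Z,D\psi)+(\bz,\dv D\psi)\bigr]$. Extend $\bz$ and $Z$ by zero
outside $\Omega$, so that $Z=D\bz$ in $\R^3\setminus K$. Write
$D\psi=\sum_{l=1}^6\varphi_l\,\xi_l\otimes\xi_l$ on $\Omega$, with compactly
supported Lipschitz functions $\varphi_l$ on $\R^3$. Lemma~\ref{LemSlice} gives
the first of the bounds
\begin{equation}\label{rX}
|r|\le C\sigma(K)^{1/2}X^{1/2},\qquad X\ge g^2\Dc_j .
\end{equation}
The second holds because $\bu^\e(t)/g(t)\in V_\e$.

\textbf{Step 4: The weighted energy inequality.}
Since $\phi^\e=\mu^\e=0$, \eqref{Energy} reads
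\begin{equation}\label{Kinetic}
\tfrac12\|\bu^\e(t)\|^2+2\nu\int_0^t\|D\bu^\e\|^2\le\int_0^t(\bth^\e,\bu^\e).
\end{equation}
The pair $(a\psi,g\psi)$ satisfies the same relation on $\Omega$ with equality.
Subtracting, we get for a.e.\ $t$
\begin{equation}\label{Relative}
\tfrac12\|\bz(t)\|^2+\int_0^t\Bigl(2\nu\|Z\|^2+2gr-(\bvt,\bz)\Bigr)
\le\int_0^t\Bigl(gb+(a-2\Lambda g)y\Bigr)-g(t)y(t).
\end{equation}
We multiply \eqref{Relative} by $t^{-2}=-k'(t)$ and integrate over $(0,\tau)$,
using $\int_t^\tau s^{-2}\md s=k(t)$. To justify Fubini's theorem, note that
\eqref{Kinetic} implies $\|\bu^\e(t)\|\le2\int_0^t\|\bth^\e\|$. Hence
$t^{-1}\|\bz\|\in L^2(0,\tau)$ by Hardy's inequality, and all terms without a
sign are integrable.

From $a=kg$ and $g'=a-\Lambda g$ we get
$k(a-2\Lambda g)+k'g=a'-\Lambda a$. The right side therefore becomes exactly the
linear part of \eqref{Expand}:
\[
\int_0^\tau\Bigl(\frac{\|\bz\|^2}{2t^2}
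+k\bigl(2\nu\|Z\|^2+2gr-(\bvt,\bz)\bigr)\Bigr)\md t
\le\int_0^\tau\bigl(ab+(a'-\Lambda a)y\bigr)\md t .
\]
Moreover,
\[
\tfrac12\|\bvt\|^2-k(\bvt,\bz)\ge-\tfrac12k^2\|\bz\|^2,\qquad
\tfrac12\bigl(t^{-2}-k^2\bigr)\ge k/\tau .
\]
Inserting these three inequalities into \eqref{Expand}, we arrive at
\[
\J^\e(\Xi^\e)-\J(\Xi)\ge\beta\int_0^\tau k\,(X+2gr)\md t-C_\tau|K| .
\]
By \eqref{rX} and Young's inequality,
$X+2gr\ge\frac12X-C\sigma(K)g^2\ge g^2\bigl(\frac12\Dc_j-C\sigma(K)\bigr)$.
Taking the infimum over $\Xi^\e$ yields
\begin{equation}\label{OneMode}
\m_\e^j-\m^j\ge\beta A_j\bigl(\tfrac12\Dc_j-C\sigma(K)\bigr)-C_\tau|K|,
\qquad A_j=\int_0^\tau kg^2\md t .
\end{equation}

\textbf{Step 5: Conclusion.}
Let $A=\int_0^\tau k(t)t^2e^{-2t/\tau}\md t>0$. Since $\tau\le1$, we have
$e^{-2\Lambda_N}A\le A_j\le A$. We add the bounds \eqref{OneMode} and use the
second inequality in \eqref{Detect}:
\[
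\sum_{j=1}^N(\m_\e^j-\m^j)\ge
\beta A\bigl(\tfrac12e^{-2\Lambda_N}-C\sqrt\tau\bigr)\Dc-C_\tau|K| .
\]
Fix $\tau$ so that $C\sqrt\tau\le\frac14e^{-2\Lambda_N}$. This choice, and hence
the targets, do not depend on $K$ or $\Rey_\e$. The first inequality in
\eqref{Detect} now gives \eqref{Lower1}.
\end{proof}

\subsection{Proofs of Theorem~\ref{ThConv} and Corollary~\ref{CorCrit}}

\begin{proof}[Proof of Theorem~\ref{ThConv}]
With $\chi_\e=\chi_{\Op}$, the cost $\J^\e$ is a positive combination of the
squared $L^2(\Omega_T)$ norms of
\begin{equation}\label{Four}
\ov{\bu^\e}-\chi_\e\bu_d,\qquad \ov{\phi^\e}-\chi_\e\phi_d,\qquad
\ov{\nabla\phi^\e}-\chi_\e\nabla\phi_d,\qquad \ov{\bth^\e}.
\end{equation}
As $|K_\e|\to0$, each of these norms is lower semicontinuous under weak
convergence of the quadruples and continuous under strong convergence. A bound
on the cost bounds the control, so (i) follows from Lemma~\ref{LemLimit}.

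For (ii), let $\bth$ be the control of $\Xi$. Take $\bth^\e=\bth|_{S\times\Op}$
and any corresponding weak solution. By Lemmas~\ref{LemLimit}
and~\ref{LemStrong}, each subsequence has a further subsequence that converges
strongly to an element of $\Ac$ with control $\bth$. By uniqueness for the SCH
system, this element is $\Xi$. Hence the whole sequence converges.

Part (ii) gives $\limsup\m_\e\le\m$. If $\J^\e(\Xi^\e)-\m_\e\to0$, then by (i)
each subsequence has a further subsequence with a weak limit $\Xi\in\Ac$, along
which $\m\le\J(\Xi)\le\liminf\m_\e$. Thus $\m_\e\to\m$ and $\Xi$ is a minimizer.
The costs converge to $\J(\Xi)$, so each of the four lower semicontinuous norms
in \eqref{Four} converges. The convergence is therefore strong.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorCrit}]
Theorem~\ref{ThConv} shows that (a) implies (b). Statement (c) is a special case
of (b), and it implies (a) by \eqref{Lower2}.

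In the array \eqref{Periodic}, the number of cells is comparable to $\e^{-3}$,
and the obstacle in each cell has capacity $\e\capa(\Oc_\e)=\e^3\rho_\e$. The
upper bound in \eqref{CapPer} follows from subadditivity and
$K_\e\subset\Omega$. For the lower bound, add the equilibrium measures of the
individual obstacles. The resulting measure has mass at least $c\rho_\e$. At any
point, the boundedly many cells within distance $\e$ contribute at most $1$ each
to its Newtonian potential. A cell at distance $\ell\ge\e$ contributes at most
$C\e^3\rho_\e/\ell$, and these contributions add up to at most $C\rho_\e$. The
capacity is at least the mass divided by the supremum of the potential. Hence
$\capa(K_\e)\ge c\rho_\e/(1+\rho_\e)$.
\end{proof}

\end{document}
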